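# What Random Seeds Reveal about Multiple Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-component Gaussian MRF model for semi-supervised learning, the precision matrix of the labels is a weighted sum of $k$ graph Laplacians, and the weights are fitted to the labeled vertices, called seeds. We ask how much the seeds reveal about the rest of the model when each vertex is a seed independently with probability $p$. For any two Gaussian fields with Laplacian precision matrices, we show that the seeds retain on average at least a $p^4$ fraction of the Kullback–Leibler divergence, and that this factor is the best possible. We then analyze maximum likelihood. Suppose that the labels are one real-valued draw from the model, that $s$ seeds are expected, and that all weights are restricted to $\{0\}\cup[1/K,K]$, where $s,K\ge3$. A global maximizer of the likelihood then predicts within expected squared Hellinger distance $O(k\log s\,\log(s\log K)/s)$ per vertex of an oracle that knows the weights. It also recovers the whole field with expected error $O(k\log(s\log K)/p^4)$, in a capped form of the squared relative Frobenius distance. Nothing is assumed about the graphs. For small $p$ and sufficiently many vertices, both rates are optimal in the worst case up to a factor $O(\log^2 s)$.

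## 1 Introduction

A collection of examples often comes with several notions of similarity and very few labels. Graph based semi-supervised learning, as formulated by Zhu, Ghahramani and Lafferty [1], treats the labels as a Gaussian Markov random field (MRF) on one similarity graph. Viswanathan, Sachdeva, Ravi and Tomkins [2] replaced that graph by a weighted combination of $k$ graphs. They choose the weights to maximize the marginal likelihood of the seeds, and then propagate labels on the combined graph.

Their analysis concerns the cost of computing likelihood gradients, but their experiments raise a statistical question. With 60 to 140 seeds, keeping ten feature graphs worked better than fitting weights for hundreds or thousands of them. We ask:

*If a combination of graphs fits the seeds, must it also be right about the unlabeled vertices? How many seeds per graph does this take?*

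There are three obstacles to an answer.

1. The data are a single sample with dependent coordinates, and the graphs can be arbitrarily ill-conditioned.
2. The likelihood involves only the law of the seeds. Two models can agree on that law and make different predictions elsewhere.
3. The chain rule bounds the prediction error averaged over the smaller seed sets that arise as the seeds are revealed in order. It gives no useful bound for the full seed set, which is the one used for prediction.

For general Gaussian models the last two obstacles are real (Section 6.3). We show that Laplacian structure and random seeds together remove them.

### 1.1 Our Contributions

Let each of the $n$ examples be a seed independently with probability $p$, and let $s=pn\ge 3$.

Our first result is a *fourth-power law* (Theorem 3.3). If $P$ and $Q$ are centered Gaussians whose precision matrices are Laplacians plus nonnegative diagonals, then their marginals on the seed set $S$ satisfy
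$$\mathbf E\,\mathrm{KL}(P_S\|Q_S)\ \ge\ p^4\,\mathrm{KL}(P\|Q).$$
For no value of $p$ can the factor be increased. For general Gaussians it can be as small as $p^n$.

Our second result analyzes the estimator of [2], with weights restricted to $\{0\}\cup[1/K,K]$ for some $K\ge3$ (Theorem 5.1). Put $d=k\log(es\log K)$. When the labels follow the model, the maximum likelihood estimate (MLE) has expected prediction error $O(d\log s/s)$ relative to the oracle. This bound does not involve $n$, the edge weights, the degrees or any spectral gap. Its expected error in recovering the whole field is $O(d/p^4)$. Both losses are defined in Section 2. The theorem also covers sparse weights, true graphs outside the model, and weights that fall short of the maximum likelihood.

Finally, we prove worst-case lower bounds for $k\ge2$ and $K\ge400$ (Theorem 6.3). The prediction error is $\Omega(\min\{1,k\log\log K/s\})$ when $p\le1/4$. The recovery error is $\Omega(k\log\log K/p^4)$ when $n$ is large enough. Up to logarithms, hiding labels therefore costs a factor $1/p$ for prediction and a factor $1/p^4$ for recovering the field.

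These results concern real-valued Gaussian labels. We do not treat thresholded labels, and we do not show that gradient ascent finds a point of high likelihood.

### 1.2 Related Works

Methods for combining graphs include [2, 3, 4]. We know of no earlier risk bound for the marginal likelihood estimator on arbitrary graphs.

The closest result on recovering the model is due to Dagan, Daskalakis, Dikkala and Kandiros [5]. They estimate an Ising interaction matrix in the span of $k$ known matrices from one sample, with squared Frobenius error $O(k\log n)$. Every vertex is observed, and their constant is exponential in the largest absolute row sum. Kelner *et al.* [6] and Soloff *et al.* [7] exploit diagonal dominance and sign constraints to learn Gaussian models from several fully observed samples.

Prediction with an estimated covariance is known as plug-in kriging. Putter and Young [8] give asymptotic conditions for its efficiency, and [9, 10] give rates under stationarity assumptions. For random locations, Bachoc [11] shows that the MLE asymptotically minimizes the divergence at the observed points, and notes that this gives no information about new points. Theorem 5.1 supplies such a link for graphs.

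Shearer-type inequalities bound the divergence of marginals from above; see Caputo and Salez [12] for Gaussian free fields. The fourth-power law is a bound from below. We borrow the notion of a self-bounding function [13], the use of square roots of likelihood ratios to analyze the MLE [14], and the Hellinger process [15]. The new steps are the self-bounding inequalities of Section 3, and the comparison in Section 4 between predictions from a seed set and from a random part of it.

## 2 Semi-Supervised Learning from Random Seeds

We write $c,C$ for positive absolute constants. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.

**Preliminaries: Graphs and Fields.** Add a ground vertex $o$ to a finite set $V$. A *grounded Laplacian* is a symmetric $V\times V$ matrix whose quadratic form, or energy, is
$$f^\top Lf=\sum_{\{u,v\}\subseteq V\cup\{o\}}w_{uv}(f_u-f_v)^2,\qquad w_{uv}\ge0,\quad f_o=0.$$
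If $L\succ0$, we call $P=N(0,L^{-1})$ a *graph field*. We write $P_S$ both for its marginal on $S$ and for the density of that marginal. For $y\sim P$, let $\sigma_v(S)^2=\mathrm{Var}(y_v\mid y_S)$. We use four standard facts (see [16]).

**(G1)** The precision matrix of $P_S$ is the Schur complement $L^S$ of $L$ onto $S$, which is again a grounded Laplacian. Let $H_Sz$ be the extension of $z_S$ to $V$ of least energy. Its energy is $z_S^\top L^Sz_S$, and it is $L$-orthogonal to every function vanishing on $S$. Moreover, $\mathbf E[y\mid y_S]=H_Sy$.

**(G2)** Given $y_S$, the remaining labels have covariance $G=(L_{V\setminus S,V\setminus S})^{-1}$. The ratio $G_{vu}/G_{uu}$ is the probability that the weighted random walk from $v$ visits $u$ before $S\cup\{o\}$.

**(G3)** For $v\notin S$ there is a probability distribution $\omega_v$ on $S\cup\{o\}$ such that
$$\sigma_v(S)^2\ge\omega_v(R\cup\{o\})\,\sigma_v(R)^2\qquad\text{for all }R\subseteq S.$$
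To see this, take $\omega_v$ proportional to the edge weights at $v$ in $L^{S\cup\{v\}}$. In that graph, $\sigma_v(R)^{-2}$ is the least energy of a function with $f_v=1$ and $f_R=0$. This is at least the total weight from $v$ to $R\cup\{o\}$, with equality when $R=S$.

**(G4)** We have $L\preceq2\,\mathrm{diag}(L)$. Hence unit vectors $r_v$ with Gram matrix $(L_{uv}/\sqrt{L_{uu}L_{vv}})$ satisfy $\sum_vr_vr_v^\top\preceq2I$.

**The Multi-Component Model.** Let $V$ be the set of $n$ examples. We are given grounded Laplacians $L_0,\dots,L_k$ on a set containing $V$. The additional *auxiliary* vertices, such as the feature vertices of [2], are never labeled. For a fixed noise variance $\nu\ge0$, the observable labels have law
$$P_\alpha=N(0,\Sigma_\alpha),\qquad \Sigma_\alpha=\Big[\Big(L_0+\sum_{i=1}^k\alpha_iL_i\Big)^{-1}\Big]_{VV}+\nu I.$$
This is a graph field. Indeed, when $\nu>0$, attach a pendant vertex to each example by an edge of weight $1/\nu$, and apply (G1). The conditional mean under $P_\alpha$ is the prediction used in [2].

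The weights range over a nonempty closed set $\mathcal A\subseteq(\{0\}\cup[1/K,K])^k$ on which the inverse exists, with $K\ge3$. The seed set $S$ is *$p$-random*: it contains each example independently with probability $p\in(0,1)$, independently of the labels. We put $s=pn$.

**Recovery Error.** For nondegenerate centered Gaussians $P,Q$, let $\lambda_j$ be the generalized eigenvalues of their covariances. Define
$$\phi(P,Q)=\sum_jx_j^2,\qquad x_j=\frac{\lambda_j-1}{\lambda_j+1}=\tanh\big(\tfrac12\log\lambda_j\big).$$
This is a squared relative Frobenius distance in which each direction contributes at most $1$. It is comparable to the KL divergence when all $\lambda_j$ lie in $[1/3,3]$. Simultaneous diagonalization gives
$$\int\sqrt{PQ}=\prod_j(1-x_j^2)^{1/4}\le e^{-\phi(P,Q)/4}.\tag{1}$$

**Prediction Error.** Let $\chi(x)=\min\{1,x^2\}$, and note that $\chi(x+x')\le2\chi(x)+2\chi(x')$. With $\tau^2=\sigma^2+\sigma'^2$, the squared Hellinger distance between $N(x,\sigma^2)$ and $N(x',\sigma'^2)$ is
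$$h=1-\sqrt{1-\frac{(\sigma-\sigma')^2}{\tau^2}}\;e^{-(x-x')^2/(4\tau^2)}\ \asymp\ \chi\Big(\frac{x-x'}{\tau}\Big)+\frac{(\sigma-\sigma')^2}{\tau^2}.\tag{2}$$
Let $h_v(S,y)$ be this distance between the conditional laws of $y_v$ given $y_S$ under the true field $P$ and under a candidate $Q$. The prediction error of $Q$ is
$$\mathrm{Err}(Q)=\frac1n\sum_{v\notin S}h_v(S,y).$$
Treating the cases $\sigma'\le2\sigma$ and $\sigma'>2\sigma$ separately gives $\chi((x-x')/\sigma)\lesssim h$. So $\mathrm{Err}$ also controls the excess squared error at each vertex, measured relative to the oracle's own error and capped at $1$.

## 3 A Fourth-Power Law

Fix graph fields $P,Q$, and write $D(T)=\mathrm{KL}(P_T\|Q_T)$ and $\phi(T)=\phi(P_T,Q_T)$. The next lemma bounds the total effect of deleting single vertices.

**Lemma 3.1.** *For every $T\subseteq V$, we have $\sum_{v\in T}\big(D(T)-D(T\setminus v)\big)\le4D(T)$.*

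*Proof.* Let $A,B$ be the precision matrices of $P_T,Q_T$, and let $M=A^{-1/2}BA^{-1/2}$. Then $2D(T)=\mathrm{Tr}\,\psi(M)$, where $\psi(\lambda)=\lambda-1-\log\lambda$. Consider the unit vectors
$$r_v=A^{1/2}e_v/\sqrt{A_{vv}},\qquad r'_v=M^{1/2}A^{1/2}e_v/\sqrt{B_{vv}}.$$
Their Gram matrices are the normalizations of $A$ and $B$. By (G1), fact (G4) applies to both families.

Fix $v$, and put
$$m=r_v^\top Mr_v=B_{vv}/A_{vv},\qquad a=r_v^\top(I-M)_+^2r_v<1.$$
Let $\psi_1(\lambda)=-\log(1-(1-\lambda)_+^2)$ and $\psi_2(\lambda)=(\lambda-1)_+^2/\lambda$. The chain rule gives
$$\begin{aligned}2\big(D(T)-D(T\setminus v)\big)&=\frac{(BA^{-1}B)_{vv}}{B_{vv}}-1-\log m\\&=\frac{r_v^\top(M-I)^2r_v}{m}+1-\frac1m-\log m\\&=r_v'^\top\psi_2(M)r'_v+1-\frac{1-a}{m}-\log m.\end{aligned}$$
Since $1-x\le-\log x$, the last three terms total at most $-\log(1-a)$. By Jensen's inequality, this is at most $r_v^\top\psi_1(M)r_v$. Summing over $v$ and using (G4) gives the upper bound $2\,\mathrm{Tr}(\psi_1+\psi_2)(M)$.

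It remains to check that $\psi_1+\psi_2\le2\psi$. For $\lambda\ge1$, this reads $2\log\lambda\le\lambda-1/\lambda$. For $\lambda=1-x<1$, it reads $2x\le\log\frac{1+x}{1-x}$. Both inequalities hold. ∎

The recovery error satisfies the same inequality, and it also has bounded increments.

**Lemma 3.2.** *For every $T\subseteq V$, the numbers $\phi(T)-\phi(T\setminus v)$, $v\in T$, lie in $[0,2]$ and sum to at most $4\phi(T)$.*

*Proof.* Write the covariances of $P_T,Q_T$ as $\bar\Sigma^{1/2}(I\pm X)\bar\Sigma^{1/2}$, where $\bar\Sigma$ is their average. Then $\|X\|<1$ and $\phi(T)=\mathrm{Tr}X^2$. Deleting $v$ compresses $X$ to the orthogonal complement of the unit vector $u_v\propto\bar\Sigma^{-1/2}e_v$. Therefore
$$\phi(T)-\phi(T\setminus v)=2u_v^\top X^2u_v-(u_v^\top Xu_v)^2\in[0,2].$$

Fact (G4) applies to each of the two families of unit vectors $r_v\propto(I+X)^{-1/2}u_v$ and $r'_v\propto(I-X)^{-1/2}u_v$. Let $X_+,X_-$ be the positive and negative parts of $X$. The functions $x_-^2$ and $1/(1+x)$ are both nonincreasing. Chebyshev's association inequality for the spectral measure of $u_v$ thus gives $u_v^\top X_-^2u_v\le r_v^\top X_-^2r_v$. In the same way, $u_v^\top X_+^2u_v\le r_v'^\top X_+^2r'_v$. Summing over $v$ gives $\sum_vu_v^\top X^2u_v\le2\,\mathrm{Tr}X^2$. ∎

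Integrating the two lemmas over the sampling rate gives the law.

**Theorem 3.3.** *For graph fields $P,Q$ on $V$ and a $p$-random set $S$,*
$$\mathbf E\,\mathrm{KL}(P_S\|Q_S)\ge p^4\,\mathrm{KL}(P\|Q),\qquad \mathbf E\int\sqrt{P_SQ_S}\le e^{-p^4\phi(P,Q)/6}.$$
*For each $p$, the factor $p^4$ in the first inequality is the largest that is valid for all graph fields.*

*Proof.* Let $\mathbf E_q$ denote expectation over a $q$-random set $S$. Every set function $f$ satisfies
$$q\frac{d}{dq}\mathbf E_qf(S)=\mathbf E_q\sum_{v\in S}\big(f(S)-f(S\setminus v)\big).$$
By Lemma 3.1, $q^{-4}\mathbf E_qD(S)$ is nonincreasing in $q$. This is the first inequality.

For the second, put $f=\phi/2$, so that $\Delta_v=f(S)-f(S\setminus v)\in[0,1]$. For $q\in[p,1]$, let $u=(1-e^{-1/2})(p/q)^4$. Then
$$q\frac d{dq}\mathbf E_q(1-u)^{f(S)}=\mathbf E_q\Big[(1-u)^{f(S)}\Big(\frac{4uf(S)}{1-u}-\sum_{v\in S}\big((1-u)^{-\Delta_v}-1\big)\Big)\Big].$$
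By convexity, $(1-u)^{-\Delta_v}-1\le\Delta_vu/(1-u)$. So the derivative is nonnegative by Lemma 3.2. Comparing $q=p$ with $q=1$ gives
$$\mathbf Ee^{-\phi(S)/4}\le(1-p^4/3)^{\phi(V)/2},$$
and (1) completes the proof. Sharpness follows from Lemma 6.1 by letting $w\to\infty$. ∎

Expanding the divergence to second order gives a consequence for the multi-component model. At positive weights, the Fisher information matrix of $(S,y_S)$ is at least $p^4$ times that of the fully labeled sample.

## 4 From the Seeds to the Unlabeled Vertices

We now show that a fixed field $Q$ is very unlikely to fit the seeds well and still predict badly. Assume $s\ge3$, and put $\Lambda=\log s$. Let $L,L'$ be the Laplacians of $P,Q$. Primes always refer to $Q$.

### 4.1 A Hardy Inequality for Random Seeds

The following lemma says that a function of small energy that vanishes on a random set is small at most other vertices. The function may depend on the set.

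**Lemma 4.1.** *There is a set function $\Xi\ge0$, depending on $L$ and $p$, such that for every $R\subseteq V$ and every $f$ vanishing on $R$,*
$$p\sum_{v\notin R}\chi\Big(\frac{f_v}{\sigma_v(R)}\Big)\lesssim\Lambda\big(f^\top Lf+\Xi(R)\big).$$
*If $R$ is $p'$-random with $p'\ge p/2$, then $\mathbf Ee^{\Xi(R)}\le C$.*

*Proof.* Let $b=\lceil8\Lambda/p\rceil$. Given $R$ and a set $B\subseteq V$, call $v$ *$B$-long* if, with probability at least $1/s$, the walk from $v$ visits at least $b$ distinct vertices outside $B$ before hitting $R\cup\{o\}$. Call $B$ *blocking* if fewer than $1/p$ vertices are $B$-long. The set $V$ is blocking. Let $m(R)$ be the least integer $m\ge0$ for which some blocking set has size at most $mb$. Put $\Xi=m(R)+1$.

*The inequality.* Take a blocking set $B$ of size at most $m(R)b$. Let $U$ consist of the vertices outside $R\cup B$ that are not $B$-long. Let $G$ be the conditional covariance given $y_R$. By (G2), the nonnegative matrix $(G_{vu}/G_{uu})_{v,u\in U}$ has row sums at most $b+n/s\le2b$. It is similar to the conditional correlation matrix of $y_U$, which therefore has norm at most $2b$.

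This correlation matrix is the Gram matrix of the vectors $G_{\cdot v}/\sigma_v(R)$ in the energy inner product. The inner product of $f$ with such a vector is $f_v/\sigma_v(R)$. Hence
$$\sum_{v\in U}f_v^2/\sigma_v(R)^2\le2b\,f^\top Lf.$$
At most $\Xi(R)b$ vertices outside $R$ remain, and each contributes at most $1$. The inequality follows because $pb\le9\Lambda$.

*The tail of $m(R)$.* Run the following experiment independently of $R$, starting from $B_0=\emptyset$. In each round $j=1,\dots,m$, start a walk at a uniform vertex. Form $B_j$ by adding to $B_{j-1}$ the first $b$ distinct vertices that the walk visits outside $B_{j-1}$. The experiment succeeds if every walk finds its $b$ vertices before reaching $o$, and $B_m\cap R=\emptyset$.

Given the walks, the probability of success is at most $(1-p/2)^{mb}\le s^{-4m}$. Given a set $R$ with $m(R)\ge m$, none of $B_0,\dots,B_{m-1}$ is blocking. Each round then starts at a long vertex with probability at least $1/(pn)=1/s$. From there, it collects its $b$ vertices outside $R$ with probability at least $1/s$. So the conditional probability of success is at least $s^{-2m}$. Comparing the two bounds gives $\Pr[m(R)\ge m]\le s^{-2m}\le9^{-m}$. ∎

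### 4.2 Revealing the Seeds in Random Order

For a set $T$ and a vector $z$ defined at least on $T$, put
$$g(T,z)=H_Tz-H'_Tz,\qquad\tau_v(T)^2=\sigma_v(T)^2+\sigma'_v(T)^2,\qquad Z(T,z)=p\sum_{v\notin T}h_v(T,z).$$
Thus $Z(S,y)=s\,\mathrm{Err}(Q)$. By (2), we have $Z\asymp Z_1+Z_2$, where
$$Z_1(T,z)=p\sum_{v\notin T}\chi\Big(\frac{g_v(T,z)}{\tau_v(T)}\Big),\qquad Z_2(T)=p\sum_{v\notin T}\frac{(\sigma_v(T)-\sigma'_v(T))^2}{\tau_v(T)^2}.$$
Let $\bar L^T=(L^T+L'^T)/2$, which is a grounded Laplacian. The function $\sqrt{P_TQ_T}$ is the density of $N(0,(\bar L^T)^{-1})$ multiplied by
$$\rho(T)=\frac{(\det L^T\det L'^T)^{1/4}}{(\det\bar L^T)^{1/2}}\le1.$$

**The Probability Space.** Give each vertex an independent time $t_v$, uniform in $[0,1/p]$. Let $S_q=\{v:t_v\le q\}$ and $S=S_1$. Given $t$, draw $\bar y\sim N(0,(\bar L^S)^{-1})$. Independently draw $q$ uniformly from $[2/3,1]$, and put $R=S_q$.

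Call a nonnegative random variable $X$ *light* if $\mathbf E[\rho(S)e^{cX}]\le C$ for absolute constants $c,C$. Constant multiples of light variables are light. By Cauchy–Schwarz, so are sums of boundedly many of them. By Jensen's inequality, so are their conditional expectations given any information that includes $S$.

The variable $-\log\rho(S)$ is light. By Lemma 4.1, so are $\Xi(R)$ and $\Xi'(R)$. For any nonnegative function $F$, and $y\sim P$ independent of $t$, we have
$$\mathbf E\big[\rho(S)F(t,\bar y)\big]=\mathbf E\Big[\sqrt{Q_S(y_S)/P_S(y_S)}\;F(t,y_S)\Big].\tag{3}$$

We begin with the standard bound on the error averaged over time.

**Lemma 4.2.** *The variable $\int_0^1Z(S_u,\bar y)\,du$ is light.*

*Proof.* Let $y\sim P$, and reveal $y_v$ at time $t_v$. Each unrevealed vertex $v$ arrives at rate $1/(1/p-u)\ge p$ at time $u$. Its arrival multiplies $\sqrt{Q_{S_u}/P_{S_u}}$ by a factor with conditional mean $1-h_v(S_u,y)$. Hence
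$$\sqrt{Q_{S_u}/P_{S_u}}\ \exp\int_0^uZ(S_{u'},y)\,du'$$
is a nonnegative supermartingale starting at $1$. Apply (3) at $u=1$. ∎

The next lemma controls the disagreement between the two fields within the seed set. Let $A,A',\bar A$ be the principal submatrices of $L^S,L'^S,\bar L^S$ on $S\setminus R$. Let $J$ be the Schur complement of $\bar L^S$ onto $R$. The minimum of a sum is at least the sum of the minima, so $J\succeq\bar L^R$. Define
$$\mathcal D(z)=z_R^\top(J-\bar L^R)z_R,\qquad\kappa=\frac{(\det A\det A')^{1/4}}{(\det\bar A)^{1/2}}\le1.$$

**Lemma 4.3.** *The variable $\mathcal D(\bar y)$ is light, and $\kappa\ge\rho(S)$.*

*Proof.* The Schur determinant formula gives
$$\rho(S)=\rho(R)\,\kappa\,(\det\bar L^R/\det J)^{1/2},$$
which proves the second claim. Given $(t,q)$, we have $\bar y_R\sim N(0,J^{-1})$. Therefore
$$\rho(S)\,\mathbf E[e^{\mathcal D(\bar y)/2}\mid t,q]=\rho(S)(\det J/\det\bar L^R)^{1/2}=\rho(R)\kappa\le1.\qquad∎$$

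### 4.3 Comparing the Predictions

To use Lemma 4.2, we must show that an error made with the seeds $S$ is already visible with the seeds $R$.

For $u\in S$, let $\theta_u$ equal $2$, $1$ or $0$ according as $t_u$ lies in the first, middle or last third of $[0,1]$. Put $\theta_o=1$ and $R_1=\{u:\theta_u=1\}$. Given $(S,\bar y)$, the variables $\theta_u$, $u\in S$, are independent and uniform on $\{0,1,2\}$. They vanish on $S\setminus R$.

For $v\notin S$, let $\Omega_v=\omega_v(R_1)\,\omega'_v(R_1)\in[0,1]$. Applying (G3) to both fields gives
$$\tau_v(S)^2\ge\Omega_v\,\tau_v(R)^2,\qquad\mathbf E[\Omega_v\mid S,\bar y]\ge1/9.\tag{4}$$

**The Predicted Labels.** We replace $\bar y$ by an unbiased estimate of it that is harmonic on $S\setminus R$.

**Lemma 4.4.** *The variable $Z_1(S,\bar y)/\Lambda$ is light.*

*Proof.* Obtain $\bar L_\theta$ from $\bar L^S$ by multiplying the weight of each edge $uu'$ by $\theta_u\theta_{u'}$. Put $z=(\bar L^S)^{-1}\bar L_\theta\bar y$.

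*Step 1: $z$ detects the error.* Condition on $(S,\bar y,R_1)$. The numbers $\theta_u-1$, $u\in S\setminus R_1$, are independent uniform signs. The variable $X=g_v(S,z)$ is a polynomial of degree at most two in these signs, with mean $g_v(S,\bar y)$. Bonami's inequality [17, Chapter 9] states that such a polynomial satisfies $\mathbf EX^4\le81(\mathbf EX^2)^2$. By the Paley–Zygmund inequality, $X^2\ge g_v(S,\bar y)^2/2$ with probability at least $1/324$. Since $\Omega_v$ is fixed by the conditioning, (4) gives
$$\chi\Big(\frac{g_v(S,\bar y)}{\tau_v(S)}\Big)\lesssim\mathbf E\Big[\Omega_v\,\chi\Big(\frac{g_v(S,z)}{\tau_v(S)}\Big)\Bigm|S,\bar y\Big]\le\mathbf E\Big[\chi\Big(\frac{g_v(S,z)}{\tau_v(R)}\Big)\Bigm|S,\bar y\Big].\tag{5}$$

*Step 2: from $S$ to $R$.* Write $g(S,z)=g(R,z)+f-f'$, where
$$f=H_Sz-H_Rz,\qquad f'=H'_Sz-H'_Rz.$$
Both functions vanish on $R$. The vector $\bar L^Sz=\bar L_\theta\bar y$ vanishes on $S\setminus R$, so $z^\top\bar L^Sz=z_R^\top Jz_R$. The orthogonality in (G1) now gives
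$$f^\top Lf+f'^\top L'f'=2z^\top\bar L^Sz-2z_R^\top\bar L^Rz_R=2\mathcal D(z).$$
Sum (5) over $v$, and apply Lemma 4.1 to $f$ and to $f'$. We obtain
$$Z_1(S,\bar y)\lesssim\mathbf E\big[Z_1(R,z)+\Lambda\big(\mathcal D(z)+\Xi(R)+\Xi'(R)\big)\bigm|S,\bar y\big].\tag{6}$$

*Step 3: from $z$ to copies of $\bar y$.* Given $t$, the vector $z$ is a centered Gaussian. Its covariance is at most $16(\bar L^S)^{-1}$, because $0\preceq\bar L_\theta\preceq4\bar L^S$. Given $t$, draw an independent centered Gaussian $\xi$ with covariance $(\bar L^S)^{-1}-\mathrm{Cov}(z\mid t)/16$. Put $y^\pm=z/4\pm\xi$.

Each pair $(t,y^\pm)$ has the law of $(t,\bar y)$, and $z=2(y^++y^-)$. Hence
$$Z_1(R,z)\lesssim\sum_\pm Z(R,y^\pm),\qquad\mathcal D(z)\lesssim\sum_\pm\mathcal D(y^\pm).$$
The construction of $y^\pm$ does not use $q$. So $\mathcal D(y^\pm)$ is light by Lemma 4.3. For the same reason, the average of $Z(R,y^\pm)$ over $q$ is at most $3\int_0^1Z(S_u,y^\pm)\,du$, which is light by Lemma 4.2. Thus the right side of (6), divided by $\Lambda$, is light. ∎

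**The Predicted Variances.** A coupling reduces this part to the previous one.

**Lemma 4.5.** *The variable $Z_2(S)/\Lambda$ is light.*

*Proof.* Given $(t,q)$, choose linear coordinates on $\mathbb R^{S\setminus R}$ in which $\bar A=I$, $A=\mathrm{diag}(1+a_j)$ and $A'=\mathrm{diag}(1-a_j)$. Let $\bar\zeta$ be a standard Gaussian in these coordinates, and put
$$\zeta_j=\bar\zeta_j/\sqrt{1+a_j},\qquad\zeta'_j=\bar\zeta_j/\sqrt{1-a_j}.$$
Extend all three vectors by zero on $R$. Then $\zeta$ and $\zeta'$ have the conditional covariances of $y_S$ given $y_R$ under $P$ and $Q$.

For $v\notin S$, let $\gamma_v,\gamma'_v$ be the standard deviations of $(H_S\zeta)_v$ and $(H'_S\zeta')_v$. The law of total variance gives $\sigma_v(R)^2=\sigma_v(S)^2+\gamma_v^2$, and likewise for $Q$. Consequently,
$$\tau_v(S)|\sigma_v(S)-\sigma'_v(S)|\le|\sigma_v(S)^2-\sigma'_v(S)^2|\le\sqrt2\,\tau_v(R)\big(|\sigma_v(R)-\sigma'_v(R)|+|\gamma_v-\gamma'_v|\big).$$
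Divide by $\tau_v(R)^2$ and square. Using (4) and $\mathbf E[\Omega_v^2\mid S]\ge1/81$, we get
$$Z_2(S)\lesssim\mathbf E\Big[Z_2(R)+p\sum_{v\notin S}\frac{(\gamma_v-\gamma'_v)^2}{\tau_v(R)^2}\Bigm|S\Big].\tag{7}$$
The term $\mathbf E[Z_2(R)\mid S]$ is light by Lemma 4.2.

For the other term, consider the conditionally Gaussian vector
$$X=H_S\zeta-H'_S\zeta'=g(S,\bar\zeta)+H_S(\zeta-\bar\zeta)-H'_S(\zeta'-\bar\zeta).$$
The number $|\gamma_v-\gamma'_v|$ is at most $\tau_v(R)$, and at most the standard deviation of $X_v$. So the $v$-th summand in (7) is $\lesssim\mathbf E[\chi(X_v/\tau_v(R))\mid t,q]$. We bound the three parts of $X$ separately.

The covariance of $\bar\zeta$ is that of $\bar y$ given $\bar y_R$, so it is at most that of $\bar y$. Also $\tau_v(R)\ge\tau_v(S)$. The first part therefore contributes $\lesssim\mathbf E[Z_1(S,\bar y)\mid S]$, which Lemma 4.4 controls.

The other two parts vanish on $R$. Their expected energies, in $L$ and $L'$ respectively, are
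$$\sum_j\big(1-\sqrt{1\pm a_j}\big)^2\le\sum_ja_j^2\le-4\log\kappa\le-4\log\rho(S).$$
Here we used $\kappa=\prod_j(1-a_j^2)^{1/4}$ and Lemma 4.3. By Lemma 4.1, these parts contribute $\lesssim\Lambda\,\mathbf E[-\log\rho(S)+\Xi(R)+\Xi'(R)\mid S]$. This is $\Lambda$ times a light variable. ∎

Lemmas 4.4 and 4.5, together with (3), prove the following theorem.

**Theorem 4.6.** *Let $P,Q$ be graph fields, let $y\sim P$, and let $S$ be $p$-random with $s\ge3$. Then*
$$\mathbf E\Big[\sqrt{\frac{Q_S(y_S)}{P_S(y_S)}}\ \exp\Big(\frac{c\,s\,\mathrm{Err}(Q)}{\log s}\Big)\Big]\le C.$$

## 5 Guarantees for the MLE

Suppose that every $\alpha\in\mathcal A$ has at most $k_0$ nonzero entries, where $1\le k_0\le k$. Taking $k_0=k$ imposes no restriction. For a true field $P$, define
$$d=k_0\log\frac{e\,k\,s\log K}{k_0},\qquad\mathrm{gap}(\alpha)=\log\frac{P_S(y_S)}{(P_\alpha)_S(y_S)},$$
and combine the two losses into
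$$Y(\alpha)=\frac{s}{\log s}\,\mathrm{Err}(P_\alpha)+p^4\phi(P,P_\alpha).$$
The exponential bounds of the last two sections are strong enough for a union bound over the weights.

**Theorem 5.1.** *In the model of Section 2, let $y$ be drawn from any graph field $P$ on $V$, and let $S$ be $p$-random with $s\ge3$.*

*(a) For $\delta\in(0,1)$, with probability at least $1-\delta$, every $\alpha\in\mathcal A$ satisfies*
$$Y(\alpha)\lesssim d+\log(1/\delta)+\mathrm{gap}(\alpha)_+.$$

*(b) If $\widehat\alpha$ maximizes the likelihood of the seeds over $\mathcal A$, then*
$$\mathbf E\,Y(\widehat\alpha)\lesssim d+\min_{\alpha\in\mathcal A}\mathbf E\,\mathrm{KL}\big(P_S\|(P_\alpha)_S\big).$$
*In particular, if $P=P_\alpha$ for some $\alpha\in\mathcal A$, then*
$$\mathbf E\,\mathrm{Err}(P_{\widehat\alpha})\lesssim\frac{d\log s}{s},\qquad\mathbf E\,\phi(P,P_{\widehat\alpha})\lesssim\frac d{p^4}.$$

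*Proof.* Round each nonzero entry of $\alpha$ down to the grid $\{K^{-1}e^{j/s}:j=0,1,\dots\}$, and call the result $\beta$. The set $\mathcal N$ of rounded vectors satisfies
$$|\mathcal N|\le(ek/k_0)^{k_0}(2s\log K+1)^{k_0}\le e^{2d}.$$
We have $\Sigma_\alpha\preceq\Sigma_\beta\preceq e^{1/s}\Sigma_\alpha$, and the same holds for all marginals. Let $W_\beta=y_S^\top((\Sigma_\beta)_{SS})^{-1}y_S$. Rounding has three effects.

1. Comparing the Gaussian densities gives $\mathrm{gap}(\beta)\le\mathrm{gap}(\alpha)+|S|/(2s)$.

2. Each ordered $\log\lambda_j$ moves by at most $1/s$. Hence $\phi(P,P_\alpha)\le2\phi(P,P_\beta)+n/s^2$, and $p^4n/s^2\le1$.

3. Fix $v\notin S$. Let $A,B$ be the precision matrices on $S\cup\{v\}$ for $\alpha,\beta$, and let $x^\alpha,x^\beta$ extend $y_S$ by the two predictions. Then $A_{vv}(x^\beta_v-x_v^\alpha)=e_v^\top(A-B)x^\beta$, and $0\preceq A-B\preceq(e^{1/s}-1)B$. Cauchy–Schwarz gives $A_{vv}(x_v^\beta-x_v^\alpha)^2\lesssim W_\beta/s^2$. By (2) and the triangle inequality for the Hellinger distance,
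$$\mathrm{Err}(P_\alpha)\lesssim\mathrm{Err}(P_\beta)+(1+W_\beta)/s^2.$$

It follows that $Y(\alpha)\lesssim X_\beta$, where $X_\beta=1+Y(\beta)+W_\beta/s$.

Now take $Q=P_\beta$ in Section 4 and evaluate $X_\beta$ at $\bar y$. The two terms of $Y(\beta)$ are light by Theorems 4.6 and 3.3. The variable $W_\beta$ is at most $2\bar y^\top\bar L^S\bar y$, which is twice a chi-squared variable with $|S|$ degrees of freedom. So $\mathbf Ee^{W_\beta/(8s)}\le\mathbf Ee^{|S|/s}\le e^2$, and $X_\beta$ is light.

Returning to $y\sim P$ by (3), the sum
$$M=\sum_{\beta\in\mathcal N}\exp\big(cX_\beta-\tfrac12\mathrm{gap}(\beta)\big)$$
has $\mathbf EM\le Ce^{2d}$. For a suitable absolute constant $c'>0$, every $\alpha\in\mathcal A$ satisfies
$$c'\,Y(\alpha)\le\log M+\tfrac12\mathrm{gap}(\alpha)+|S|/(4s).$$
Markov's inequality for $M$ and for $e^{|S|/s}$ gives (a). For (b), put $\alpha=\widehat\alpha$ and take expectations. Use $\mathbf E\log M\le\log\mathbf EM$, and $\mathrm{gap}(\widehat\alpha)\le\mathrm{gap}(\alpha)$ for each fixed $\alpha\in\mathcal A$. ∎

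Part (a) applies to the output of any optimization method, in terms of how far its log-likelihood falls below that of the truth. The case $k_0<k$ gives a guarantee for feature selection. If the truth uses $k_0$ graphs, then maximizing over such sparse combinations requires a number of seeds that is nearly linear in $k_0\log k$.

## 6 Hard Instances

### 6.1 A Difference That Needs Four Seeds

Two fields can differ only in the correlation between the label differences along two heavy edges. To see that correlation, one needs all four endpoints.

Join each of the vertices $1,2,3,4$ to $o$ with weight $1$, and give the edges $12$ and $34$ weight $w\ge1$. In $P$, the edges $13,24$ have weight $2$ and the edges $14,23$ have weight $1$. In $Q$, these last two weights are exchanged.

**Lemma 6.1.** *For these fields, $\mathrm{KL}(P\|Q)\asymp\phi(P,Q)\asymp w^{-2}$. For every proper subset $T$ of the vertices, $\mathrm{KL}(P_T\|Q_T)\lesssim w^{-3}$.*

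*Proof.* Put $a=e_1-e_2$ and $b=e_3-e_4$. The vectors $a+b$ and $a-b$ are eigenvectors of $L$ with eigenvalues $2w+3$ and $2w+5$. For $L'$ these eigenvalues are exchanged, and the two matrices agree on the orthogonal complement. This proves the first claim. It also shows that the covariances differ by
$$\frac{ab^\top+ba^\top}{(2w+3)(2w+5)}.$$

By symmetry and monotonicity, we may take $T=\{1,2,3\}$. On $T$, the covariances differ by $\Delta=O(w^{-2})\,(ae_3^\top+e_3a^\top)$. In both $L^T$ and $L'^T$, the vector $a$ has energy $O(w)$. The vector $e_3$ has energy $O(1)$, since it extends to $e_3+e_4$. Bounding the divergence by its symmetrization gives
$$\mathrm{KL}(P_T\|Q_T)\le\tfrac12\big\|(L^T)^{1/2}\Delta(L'^T)^{1/2}\big\|_F^2\lesssim w^{-3}.\qquad∎$$

### 6.2 Lower Bounds for All Estimators

The next lemma stores many bits in the scale of a pair of weights.

**Lemma 6.2.** *Let $k\ge2$ and $K\ge400$. There is an integer $B\asymp k\log\log K$ with the following property. Consider a family of graph fields indexed by $z\in\{0,1\}^B$, in which each edge weight is fixed, or equals $1+z_i$ or $2-z_i$ for some $i$. Then this family is a multi-component model with auxiliary vertices, with $\nu=0$ and $\mathcal A\subseteq[1/K,K]^k$.*

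*Proof.* Let $M=2^b$ be the largest power of two with $20^M\le K$, and put $B=b\lfloor k/2\rfloor$. Group the graphs into pairs, leaving the last graph empty if $k$ is odd. Give each pair the weights $(20^m,20^{-m})$, where $m\in\{0,\dots,M-1\}$ encodes $b$ of the bits.

Replace each variable edge by $M$ parallel paths of length two through auxiliary vertices. Path $j\in\{0,\dots,M-1\}$ has one edge of weight $2\gamma_j20^{-j}$ in the first graph of the relevant pair, and one edge of weight $2\gamma_j20^{j}$ in the second. Eliminating the midpoints leaves an edge of weight
$$(F\gamma)_m,\qquad F_{mj}=\frac2{20^{m-j}+20^{j-m}}.$$
The matrix $F-I$ is nonnegative, with row sums at most $4/19<1/4$. For any target $x\in[1,2]^M$, the map $\gamma\mapsto x-(F-I)\gamma$ is therefore a contraction of $[1/2,2]^M$ into itself. Its fixed point is positive and satisfies $F\gamma=x$. ∎

**Theorem 6.3.** *Let $k\ge2$ and $K\ge400$, and let the seeds be $p$-random.*

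*(a) If $p\le1/4$ and $s\ge3$, there is a model on $n$ examples in which every rule for predicting labels $\widehat x_v$ from $(S,y_S)$ satisfies*
$$\max_{\alpha\in\mathcal A}\ \mathbf E_\alpha\,\frac1n\sum_{v\notin S}\chi\Big(\frac{\widehat x_v-(H_Sy)_v}{\sigma_v(S)}\Big)\gtrsim\min\Big\{1,\frac{k\log\log K}{s}\Big\}.$$
*Here $H_S$ and $\sigma_v$ refer to $P_\alpha$. The same lower bound therefore holds for $\mathrm{Err}$.*

*(b) If $n\ge Cp^{-12}k\log\log K$, there is a model on $n$ examples in which every estimator $\widehat P$ that outputs a nondegenerate centered Gaussian satisfies*
$$\max_{\alpha\in\mathcal A}\mathbf E_\alpha\,\phi(P_\alpha,\widehat P)\gtrsim k\log\log K/p^4.$$

*Proof.* We use Lemma 6.2 with independent uniform bits. Each bit controls its own part of the graph, and different parts meet only at $o$. Unused examples are joined only to $o$.

(a) For each of $N=\min\{B,\lfloor s/3\rfloor\}$ bits, build a cell with two hubs $a,b$. The edges $oa$ and $ab$ have weight $1$, and the edge $bo$ has weight $1+z_i$. Attach $\lceil1/p\rceil$ leaves to each hub by unit edges. A cell has at most $3/p$ examples, so all the cells fit.

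With probability at least $(1-p)^{3/p}\ge(3/4)^{12}$, the only seed in a given cell is one leaf $u$ of $a$. On this event, $y_u$ has variance $5/3$ or $8/5$, according to the bit. At every leaf $v$ of $b$, the oracle predicts $y_u/5$ or $y_u/8$ respectively, and $\sigma_v(S)^2\le2$.

The other cells carry no information about this bit. On the interval $1\le y_u\le2$, both densities are bounded below by a constant, and the two predictions differ by at least $3/40$. Any rule thus has constant expected loss at each leaf of $b$. The average loss is $\gtrsim N/(pn)=N/s$.

(b) Take $w=C_1p^{-4}$ in Lemma 6.1, and let $D_0=\mathrm{KL}(P\|Q)$. For a large enough constant $C_1$, we have $\mathbf E\,\mathrm{KL}(P_S\|Q_S)\le2p^4D_0$. Let each bit choose between $P$ and $Q$ on $N=\lfloor1/(4p^4D_0)\rfloor\asymp p^{-12}$ disjoint copies of the four vertices.

Changing one bit changes the law of the data by at most $1/2$ in KL divergence, and hence by at most $1/2$ in total variation. So any guess of the bits gets at least $B/4$ of them wrong in expectation. Since $\phi$ is additive over independent parts, each wrong bit costs $N\phi(P,Q)\gtrsim p^{-4}$. This proves the claim for estimators that take values in the model.

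For the general case, order generalized eigenvalues decreasingly. The Courant–Fischer theorem gives $\lambda_{2j-1}(P_1,P_3)\le\lambda_j(P_1,P_2)\lambda_j(P_2,P_3)$. Apply this in both directions, and use the subadditivity of $\tanh$ on $[0,\infty)$, to obtain
$$\phi(P_1,P_3)\le4\phi(P_1,P_2)+4\phi(P_2,P_3).$$
Replacing $\widehat P$ by the nearest member of the model therefore increases the loss by a factor of at most $8$. ∎

In the ranges of Theorem 6.3, the bounds of Theorem 5.1 with $k_0=k$ are optimal up to a factor $O(\log^2s)$ for prediction and $O(\log s)$ for recovery, where the prediction bound is capped at $1$. If also $\log K\ge s$, the recovery bound is optimal up to a constant. We do not know whether the remaining logarithms are needed.

### 6.3 Components That Are Not Laplacians

Finally, we show that positive semidefinite components do not suffice. On $V=\{1,\dots,n\}$, let
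$$y_v=\sum_{i=1}^n\varepsilon^i\xi_i\,v^{i-1}.$$
Under $P$, the $\xi_i$ are independent standard Gaussians. Under $Q$, the variance of $\xi_{j+1}$ is changed to $4$. Both precision matrices have the form $L_0+\alpha L_1$, with $L_0,L_1\succeq0$ and $\alpha\in\{1,1/4\}$.

If $|T|=m$, inverting a Vandermonde matrix and rescaling transforms $y_T$ into $(\xi_1,\dots,\xi_m)+O(\varepsilon)$. As $\varepsilon\to0$, the divergence on every set of size at most $j$ therefore tends to $0$. On sets of size $j+1$, the ratio of the covariance determinants tends to $4$. So $\sigma'_v(T)/\sigma_v(T)\to2$ whenever $|T|=j$ and $v\notin T$.

With $j=n-1$, the fraction of the divergence retained by the seeds tends to $p^n$. Thus the first inequality of Theorem 3.3 fails for $n>4$.

Now take $n$ even, $p=1/2$, $j=n/2$ and $\varepsilon$ small enough. With probability $\gtrsim n^{-1/2}$, the wrong weight has gap at most $1$ and prediction error $\gtrsim1$. For large $n$, this violates Theorem 5.1(a) with $\delta=1/n$, although there is only one weight to learn.
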